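# Protection and price of anarchy when network slice tenants compete for subscribers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study operators that pool a network and obtain its resources through the proportional-share rule. When their customer bases are fixed, each operator is known to do at least as well at equilibrium as under static slicing. We ask whether this protection survives competition for the same subscribers at fixed prices. In the logit model of Guijarro, Vidal and Pla, we prove that it does: at every Nash equilibrium, every tenant earns at least its static revenue, for any shares, cells and common user sensitivity $\alpha$. This is so although a tenant cannot in general secure that revenue against arbitrary rivals. It follows that the price of anarchy for total revenue is exactly $S^{1-\beta}/\sum_i s_i^\beta$, where $s_1,\dots,s_S$ are the shares and $\beta=\alpha/(\alpha+1)$. We then let the attractiveness of a tenant vary between cells. With three or more tenants, protection holds for all shares and capacities if and only if attractiveness is a tenant factor times a cell factor. Otherwise, we determine the exact worst-case losses. Finally, for arbitrary monotone preferences under which a user equilibrium exists, every pure Nash equilibrium keeps at least half of the subscribers of static slicing, and one half is best possible.

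## I. Introduction

Operators that share a radio access network must agree on how to divide it. The simplest agreement is *static slicing*, which gives each operator a fixed fraction of every cell. A more flexible one lets each operator, or Network Slice Tenant (NST), spread a budget of weights over the cells. An Infrastructure Provider (InP) then divides each cell in proportion to the weights.

An operator has reason to accept the flexible agreement if it cannot lose by it. This property is called *protection*, and it was established in [2] for NSTs with fixed customers. The argument is that an NST can copy the aggregate weights of its rivals and so recover its static fraction of every cell.

Guijarro, Vidal and Pla [1] observed that real NSTs also compete for users, and proposed a game in which subscriptions respond to the allocation. In that game, recovering the static fraction is no longer sufficient. The rivals can redistribute the rest of each cell among themselves and take subscribers away. The analysis in [1] gives a closed-form solution for cells of equal normalized capacity, tests it numerically for other networks, and leaves the price of anarchy open.

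We determine what an NST, and the network as a whole, can lose in this game. Our contributions are as follows.

1. In the model of [1], every Nash equilibrium protects every NST. If the normalized capacities are not all equal and the shares are not all equal, every NST strictly gains.
2. This guarantee depends on the rivals being at equilibrium. With heterogeneous cells, an NST that has two rivals of different sizes can be forced below its static revenue.
3. We obtain the exact price of anarchy of that model for every vector of shares.
4. For logit demand with local advantages, we characterize when protection holds, and give tight bounds for when it does not.
5. We give tight bounds for pure equilibria under arbitrary monotone preferences, and a bound for no-regret play.

Section II reviews earlier work and Section III defines the model. Section IV states the results, Section V discusses them, and Section VI concludes. The Appendix contains the proofs.

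## II. Related work

The proportional-share rule is the trading post of Shapley and Shubik [3]. Its efficiency and fairness were analyzed by Feldman, Lai and Zhang [4] and by Brânzei, Gkatzelis and Mehta [5]. Caballero et al. [2] applied it to network slicing. They proved protection and, for logarithmic utilities, a tight bound on the price of anarchy. Service guarantees were added in [6]. In all these works a player's utility depends only on its own allocation.

The closest work is [1], from which we take the model and the expressions for the subscribers and their first derivatives. Its authors later tested the subscription model under mobility and radio propagation [7]. Datar, Altman and Le Cadre [8] model competition between providers as a Tullock contest and study the pricing of resources. Fisher markets with externalities are considered in [9], [10], where the questions are the existence and computation of price-taking equilibria. When every user subscribes, the game of [1] becomes a constant-sum contest of the kind introduced by Friedman [11]. To our knowledge, none of these works proves protection, or finds the price of anarchy, for strategic NSTs whose market can expand or shrink.

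Several of our tools are borrowed. The copying deviation is from [2], and existence is proved by the usual perturbation of a concave game, as in [2], [4]. The factor of two in Proposition 7 follows the pattern of Vetta's argument for valid utility games [12]. Deviations based on expected bids appear in [13], [14]. The main new step is Lemma 3, which combines the optimality conditions of all the NSTs to protect each one.

## III. Model

Table 1 lists the main symbols. We write $w_{ij}$ for the weight denoted $\omega_i^{(j)}$ in [1], and omit the cell index when a single cell is considered.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $S$, $B$ | Numbers of NSTs and cells |
| $s_i$, $s_{\min}$ | Share of NST $i$; smallest share |
| $n_j$, $c_j$, $\gamma_j$ | Users, capacity and normalized capacity of cell $j$ |
| $w_{ij}$, $x_{ij}$ | Weight and resource fraction of NST $i$ in cell $j$ |
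| $q_{ij}$, $\sigma_j$ | Fraction of users subscribing to NST $i$; to any NST |
| $a_{ij}$ | Attractiveness of NST $i$ in cell $j$ |
| $N_i$, $N$ | Subscribers of NST $i$; of all NSTs |
| superscript st | Value under static slicing |

### A. System model

There are $S\ge2$ NSTs with positive shares that add up to one. NST $i$ chooses weights $w_{ij}>0$ with $\sum_j w_{ij}=s_i$, and receives the fraction

$$x_{ij}=\frac{w_{ij}}{W_j},\qquad W_j=\sum_k w_{kj},$$

of cell $j$. Static slicing is the allocation $x_{ij}=s_i$.

### B. Economic model

Each cell has a continuum of users. The resources of an NST are divided equally among its subscribers, so each one obtains the rate $r_i=cx_i/(nq_i)$. If $D_i(\mathbf r)$ is the fraction of users who choose NST $i$ at rates $\mathbf r$, the user equilibrium is given by

$$q_i=D_i(\mathbf r),\qquad n\,r_iq_i=c\,x_i. \tag{1}$$

Prices are flat and fixed. Hence NST $i$ maximizes $N_i=\sum_j n_jq_{ij}$, and with a common price $p$ the total revenue is $pN$.

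**Logit demand.** For a sensitivity $\alpha>0$ common to all cells, let

$$D_i(\mathbf r)=\frac{a_i^{1+\alpha}r_i^\alpha}{\sum_k a_k^{1+\alpha}r_k^\alpha+(pr_0)^\alpha},$$

where $r_0\ge0$ is the value of not subscribing. The coefficient $a_{ij}>0$ accounts for brand, local presence or a price different from $p$. Put $\beta=\alpha/(\alpha+1)$ and $\gamma=c/(npr_0)\in(0,\infty]$.

For finite $\gamma$, (1) gives $q_i=a_i(\gamma x_i)^\beta(1-\sigma)^{1-\beta}$. Therefore, as in [1],

$$q_i=\sigma\rho_i,\qquad \rho_i=\frac{a_ix_i^\beta}{Z},\qquad Z=\sum_k a_kx_k^\beta,\qquad \sigma=z(\gamma^\beta Z), \tag{2}$$

where $z(y)$ is the root in $(0,1)$ of $z=y(1-z)^{1-\beta}$. With $z(\infty)=1$, (2) also holds for $\gamma=\infty$. Note that $z(y)/y\to1$ as $y\to0$.

We call the demand *uniform* if all $a_{ij}=1$; this is the model analyzed in [1]. We call it *separable* if $a_{ij}=a_ia'_j$. Separable demand allows the NSTs to have different prices and brands, provided that their relative appeal is the same in every cell.

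**Arbitrary monotone preferences.** More generally, each user assigns a utility to not subscribing, and to each NST a utility that is nondecreasing in that NST's rate. The user selects the best option, breaking ties in a fixed order. These utilities may differ between users and cells. We assume only that (1) has a solution for every $\mathbf x\in(0,1]^S$; it is then unique by Lemma 4. Logit demand is a special case.

## IV. Game model and analysis

The NSTs choose their weights simultaneously, and *equilibrium* means pure Nash equilibrium. Let $N^{\rm opt}$ be the supremum of $N$ over all weight profiles. The *price of anarchy* of a class of networks is the supremum of $N^{\rm opt}/N$ over the networks in the class and their equilibria.

For logit demand, define

$$\theta_j=\frac{(1-\beta)\sigma_j}{1-\beta\sigma_j}\in(0,1],\qquad m_{ij}=\theta_j\rho_{ij}+(1-\theta_j)x_{ij}. \tag{3}$$

We call $m_{ij}$ the *market power* of NST $i$ in cell $j$. These numbers are positive, and $\sum_i m_{ij}=1$. By Lemma 2, an equilibrium exists, and a profile is an equilibrium if and only if there are $\lambda_i>0$ such that

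$$n_jq_{ij}(1-m_{ij})=\lambda_iw_{ij}\qquad\text{for all } i,j. \tag{4}$$

### A. Protection

Our main result is the following.

**Proposition 1.** *With separable logit demand, every equilibrium satisfies*

$$N_i\ge N_i^{\rm st}\qquad\text{for every NST } i.$$

*Unless the equilibrium allocation is the static one, all these inequalities are strict. The same holds for expected subscribers if the pairs $(n_j,\gamma_j)$ are random, take finitely many values, and are realized after the weights are chosen.*

The reason is that market power plays two roles. The elasticity of the subscribers of NST $k$ with respect to its own weight is $\beta(1-m_{kj})$, while that of each rival's subscribers is $-\beta m_{kj}$. A selfish NST therefore holds back in the cells where its weight does most harm to the others.

The next proposition says when the gain is strict, and shows that it need not be small.

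**Proposition 2.** *Consider uniform logit demand.*

1. *If all the $\gamma_j$ are equal, or all the shares are equal, the static allocation arises at an equilibrium. Otherwise $N_i>N_i^{\rm st}$ for every NST at every equilibrium.*
2. *For every $\alpha$, the ratio $N_1/N_1^{\rm st}$ is unbounded over the shares, networks and equilibria with two NSTs and two cells.*

In [2], an NST can obtain its static payoff whatever its rivals do. That is false here, so Proposition 1 cannot be derived from the behavior of one NST alone.

**Proposition 3.** *Consider uniform logit demand in which the $\gamma_j$ are not all equal. If NST $i$ has two rivals with different shares, there are weights of its rivals against which even its best response yields fewer than $N_i^{\rm st}$ subscribers.*

Protection also settles the efficiency question left open in [1].

**Proposition 4.** *Fix $\alpha$ and the shares, and consider uniform logit demand. The price of anarchy of the networks with $\gamma_j\ge\gamma>0$ for all $j$ is*

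$$\frac{z\left(\gamma^\beta S^{1-\beta}\right)}{z\left(\gamma^\beta\sum_i s_i^\beta\right)}. \tag{5}$$

*With no restriction on the capacities, it is $S^{1-\beta}/\sum_i s_i^\beta$.*

### B. Local advantages

Separability is exactly the condition that protection requires, and a small departure from it causes only a small loss.

**Proposition 5.** *Consider logit demand, with any $\alpha$ and any populations.*

1. *If $S\ge3$ and $(a_{ij})$ is not separable, there are shares such that, when all $\gamma_j=\infty$, every equilibrium has an NST with $N_i<N_i^{\rm st}$.*
2. *If $a_{ij}=a_ia'_ju_{ij}$ with $1\le u_{ij}\le K$, every equilibrium satisfies $N_i\ge K^{-(1+2\alpha)}N_i^{\rm st}$ for all $i$.*

For unrestricted attractiveness the worst cases can be found exactly. Let

$$C_\beta=1+\beta(1-\beta)^{(1-\beta)/\beta}<2.$$

**Proposition 6.** *With logit demand and any $(a_{ij})$, every equilibrium satisfies:*

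1. *$N_i\ge(S-1)^{-\beta}N_i^{\rm st}$ for all $i$;*
2. *$N\ge N^{\rm st}/C_\beta$;*
3. *$N\ge s_{\min}^\beta N^{\rm opt}$.*

*For every $\alpha$, the first and third constants are best possible for each vector of shares. The second is best possible when $S$ and the shares may vary.*

### C. Arbitrary preferences

Without the logit form, individual protection can be lost entirely, but an aggregate guarantee remains.

**Proposition 7.** *Consider arbitrary monotone preferences, as defined in Section III-B.*

1. *Every equilibrium satisfies $N\ge N^{\rm st}/2$ and $N\ge s_{\min}N^{\rm opt}$. The first constant is best possible when $S$ and the shares may vary, and the second for each vector of shares.*
2. *If $S=2$, every equilibrium protects both NSTs. If $S\ge3$, then for any shares and any $i$, the infimum of $N_i/N_i^{\rm st}$ over networks and equilibria is zero.*
3. *Let the weight profile be random, with finitely many values. Suppose that NST $i$ can gain at most $R_i$ in expectation by switching to any fixed weight vector. Then $\mathbb E N\ge\frac38N^{\rm st}-\frac12\sum_iR_i$.*

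Part 3 applies to the empirical distribution of no-regret play, whether or not an equilibrium exists. We do not claim that $3/8$ is best possible.

## V. Results and discussion

Table 2 collects the bounds.

**Table 2.** Exact worst cases over pure equilibria. In the column for $N/N^{\rm st}$, the worst case is also taken over $S$ and the shares.

| Demand | $\inf N_i/N_i^{\rm st}$ | $\inf N/N^{\rm st}$ | Price of anarchy |
|---|---|---|---|
| Uniform logit | $1$ | $1$ | $S^{1-\beta}/\sum_i s_i^\beta$ |
| General logit | $(S-1)^{-\beta}$ | $1/C_\beta$ | $s_{\min}^{-\beta}$ |
| Arbitrary monotone | $1$ if $S=2$; $0$ if $S\ge3$ | $1/2$ | $1/s_{\min}$ |

### A. Uniform demand

The closed-form solution of [1] has weights $w_{ij}=s_i\nu_j$, so it produces the static allocation. Proposition 1 turns it into a lower bound on the revenue of every NST in every network. This agrees with the experiments in [1], where the closed form tended to underestimate subscriptions, although our statement concerns totals over the cells. Proposition 2 shows that the accuracy observed there does not extend to all shares and capacities.

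For balanced shares the loss of efficiency is small. Take the shares $(0.1,0.2,0.3,0.4)$ and $\alpha=2$ used in [7]. Whatever the number of cells and their capacities, coordinating the weights can raise the equilibrium revenue by less than $2.6\%$.

### B. Local advantages

Differences between the local markets of the NSTs are a main motivation for dynamic slicing. Proposition 5 shows that, under competition, these same differences can create losers.

The network can also lose as a whole. In the worst case of Proposition 6, many NSTs spend most of their weight fighting over a saturated cell, and neglect a cell where they could attract new users. For $\alpha=2$, at most $28\%$ of the static subscribers are lost in this way.

## VI. Conclusions

We have compared strategic and static slicing when the NSTs compete for users at fixed prices.

- With separable logit demand, no NST loses at any equilibrium.
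- With uniform logit demand, the price of anarchy has a closed form in the shares and the user sensitivity.
- With three or more NSTs, any departure from separability can break protection, and the losses obey the tight bounds of Table 2.

The equilibrium bounds hold for all pure equilibria, so they do not require uniqueness. We have not addressed uniqueness, the convergence of best responses, or competition in prices.

## Appendix: Proofs

### A. Lemmas

For a cell with logit demand and weights $\mathbf w=(w_1,\dots,w_S)$, let $\Phi(\mathbf w)=n\sigma/\sum_ka_kw_k^\beta$. Then

$$nq_i=a_iw_i^\beta\,\Phi(\mathbf w). \tag{6}$$

**Lemma 1.** *In a cell with logit demand:*

*(a) $\log z(y)$ is concave in $\log y$, with slope $1-\theta\in[0,1)$. If $Z$ changes to $Z'$, then $\sigma'\le\sigma(Z'/Z)^{1-\theta}$.*

*(b) For all positive $\mathbf w,\mathbf w'$, with $m_k$ evaluated at $\mathbf w$,*

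$$\Phi(\mathbf w')\le\Phi(\mathbf w)\prod_k(w_k/w'_k)^{\beta m_k}.$$

*(c) We have $\partial\log q_i/\partial\log w_i=\beta(1-m_i)$ and $\partial\log q_i/\partial\log w_k=-\beta m_k$ for $k\ne i$. Moreover, $q_i$ is strictly concave in $w_i$.*

*Proof.* Differentiating $z=y(1-z)^{1-\beta}$ gives the slope $(1-z)/(1-\beta z)=1-\theta$, which decreases as $y$ grows. The inequality in (a) is the tangent bound. It is trivial for $\gamma=\infty$.

For (b), put $A=\sum_ka_kw_k^\beta$, so that $Z=A/W^\beta$. By (a),

$$\frac{\Phi(\mathbf w')}{\Phi(\mathbf w)}\le\Big(\frac A{A'}\Big)^{\theta}\Big(\frac W{W'}\Big)^{\beta(1-\theta)}.$$

The arithmetic–geometric mean (AM–GM) inequality gives

$$\frac{A'}A=\sum_k\rho_k\Big(\frac{w'_k}{w_k}\Big)^\beta\ge\prod_k\Big(\frac{w'_k}{w_k}\Big)^{\beta\rho_k},\qquad \frac{W'}W=\sum_kx_k\frac{w'_k}{w_k}\ge\prod_k\Big(\frac{w'_k}{w_k}\Big)^{x_k},$$

and (b) follows from (3).

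Both sides of (b) are smooth in $\mathbf w'$ and agree at $\mathbf w$, so their derivatives agree there. With (6), this gives the derivatives in (c). If only $w_i$ changes, (b) gives $q'_i\le q_i(w'_i/w_i)^{\beta(1-m_i)}$. The exponent lies in $(0,1)$, so $q_i$ lies strictly below each of its tangents away from the point of contact. ∎

**Lemma 2.** *With logit demand, the equilibria are the profiles satisfying (4), and at least one exists. Every equilibrium satisfies*

$$x_{ij}^{\beta-1}(1-x_{ij})/W_j\le C/s_i, \tag{7}$$

*where $C$ does not depend on the shares.*

*Proof.* By Lemma 1(c), $N_i$ is concave in the weights of NST $i$, with partial derivatives $\beta n_jq_{ij}(1-m_{ij})/w_{ij}$. This proves the characterization (4).

Now restrict all weights to be at least $\varepsilon<s_{\min}/B$. The strategy sets are compact and convex, and the payoffs are continuous and concave in each player's own strategy. Hence the restricted game has an equilibrium [15, Theorem 1].

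At that equilibrium, NST $i$ has a cell with weight at least $s_i/B>\varepsilon$, from which it could move weight to any other cell. Thus, for every $j$,

$$n_jq_{ij}(1-m_{ij})/w_{ij}\le B\sum_ln_l/s_i.$$

The same holds at any unrestricted equilibrium.

Since $\min a_{ij}\le Z\le S\max a_{ij}$, there is a constant $\delta\in(0,1]$, independent of $\varepsilon$ and the shares, with $\sigma\ge\delta$ and $\rho_k\ge\delta x_k^\beta\ge\delta x_k$. Then $1-m_i=\sum_{k\ne i}m_k\ge\delta(1-x_i)$, and (7) follows.

Every cell has an NST with $x_{ij}\le1/2$, so (7) bounds $W_j$ from below. As $W_j\le1$, it also bounds from below every $x_{ij}\le1/2$. These bounds do not depend on $\varepsilon$. For small $\varepsilon$ the added constraints are therefore slack, and (4) holds. ∎

**Lemma 3.** *Let $\Phi_j>0$, and let $m_{kj}>0$ with $\sum_km_{kj}=1$ for every $j$. For each $k$, let $\mathbf g_k$ be the probability vector with $g_{kj}\propto\big(\Phi_j(1-m_{kj})\big)^{1/(1-\beta)}$. Then*

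$$\sum_j\Phi_j\sum_km_{kj}\,g_{kj}^\beta\le\min_i\sum_j\Phi_j\,g_{ij}^\beta,$$

*with equality only if all the $\mathbf g_k$ coincide.*

*Proof.* By the first-order conditions, $\mathbf g_k$ is the unique maximizer over probability vectors of the strictly concave function

$$L_k(\mathbf f)=\sum_j\Phi_j(1-m_{kj})f_j^\beta.$$

Put $\pi_k=\sum_j\Phi_jg_{kj}^\beta$, and let $l$ maximize $\pi_l$. Since $\sum_k(1-m_{kj})=S-1$,

$$\sum_kL_k(\mathbf g_k)\ge\sum_kL_k(\mathbf g_l)=(S-1)\pi_l.$$

The left side of the lemma is $\sum_k\pi_k-\sum_kL_k(\mathbf g_k)$. It is therefore at most $\sum_k\pi_k-(S-1)\pi_l\le\min_i\pi_i$. Equality requires $L_k(\mathbf g_k)=L_k(\mathbf g_l)$, that is, $\mathbf g_k=\mathbf g_l$, for every $k$. ∎

**Lemma 4.** *With arbitrary monotone preferences, the solution of (1) is unique. If $\mathbf x\le\mathbf x'$, then*

$$\sigma(\mathbf x)\le\sigma(\mathbf x'),\qquad q_i(\mathbf x')/x'_i\le q_i(\mathbf x)/x_i.$$

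*Consequently, $q_i$ is nonincreasing in $x_k$ for $k\ne i$, and nondecreasing in $x_i$.*

*Proof.* Take solutions $\mathbf r,\mathbf r'$ for $\mathbf x\le\mathbf x'$, and let $T=\{i:r_i>r'_i\}$. A user who chooses an NST in $T$ at $\mathbf r'$ also does so at $\mathbf r$. Hence $\sum_{i\in T}q_i\ge\sum_{i\in T}q'_i$.

However, (1) gives $q_i<q'_i$ for each $i\in T$. So $T$ is empty and $\mathbf r\le\mathbf r'$. This proves uniqueness and, by (1), the second inequality. The first holds because higher rates do not make any subscriber leave the market.

Finally, raising only $x_i$ does not lower $\sigma$ and does not raise any other $q_k$. So it does not lower $q_i$. ∎

Below, we write $f_{kj}=w_{kj}/s_k$. The *copying deviation* of NST $i$ is

$$w'_{ij}=\frac{s_i}{1-s_i}\sum_{k\ne i}w_{kj}.$$

It is feasible. In each cell it gives NST $i$ the fraction $s_i$, and each rival $k$ the fraction $x_k(1-s_i)/(1-x_i)$.

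### B. Proof of Proposition 1

Absorb $a'_j$ into $\gamma_j^\beta$, so that $a_{ij}=a_i$. Fix an equilibrium, and let $\Phi_j$ and $m_{kj}$ be its values. The weight vector $\mathbf s$ produces the static allocation in a cell, so (6) gives

$$N_i=a_is_i^\beta\sum_j\Phi_jf_{ij}^\beta,\qquad N_i^{\rm st}=a_is_i^\beta\sum_j\Phi_j(\mathbf s).$$

By Lemma 1(b) and AM–GM,

$$\Phi_j(\mathbf s)\le\Phi_j\prod_kf_{kj}^{\beta m_{kj}}\le\Phi_j\sum_km_{kj}f_{kj}^\beta. \tag{8}$$

By (4) and (6), $\Phi_j(1-m_{kj})f_{kj}^{\beta-1}$ does not depend on $j$. Thus $\mathbf f_k$ is the vector $\mathbf g_k$ of Lemma 3. Summing (8) over $j$ and applying that lemma yields $N_i^{\rm st}\le N_i$ for every $i$.

If equality holds for some $i$, it holds in Lemma 3. All the $\mathbf f_k$ then coincide, and $x_{kj}=s_k$.

In the random case, replace $\Phi_j$ by $\mathbb E\Phi_j$ and $m_{kj}$ by $\mathbb E[\Phi_jm_{kj}]/\mathbb E\Phi_j$. The payoffs, their derivatives and the outer inequality in (8) are linear in $\Phi_j$ and $\Phi_jm_{kj}$. The argument is therefore unchanged. ∎

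### C. Proof of Proposition 2

*Part 1.* A profile gives the static allocation exactly when $w_{ij}=s_i\nu_j$ for a probability vector $\boldsymbol\nu$. Then $\rho_i=s_i^\beta/\sum_ks_k^\beta$ in all cells, and (4) becomes

$$(n_j\sigma_j/\nu_j)(1-m_{ij})=\lambda_is_i/\rho_i.$$

Summing over $i$ shows that $n_j\sigma_j/\nu_j$ must be constant. With this choice of $\boldsymbol\nu$, (4) can be met exactly when $m_{ij}=s_i+\theta_j(\rho_i-s_i)$ does not depend on $j$.

This happens exactly when all the $\theta_j$ are equal or $\boldsymbol\rho=\mathbf s$. The first condition means equal $\gamma_j$, and the second means equal shares. In every other case, Proposition 1 gives strict inequalities.

*Part 2.* Fix $L>0$ and let $t\to0$. In cell 2 set $x_{12}/x_{22}=t$, and choose $\gamma_2$ so that $\sigma_2=t$. Then $\theta_2\le t$ and $m_{12}=O(t)$. In cell 1 set $\gamma_1=\infty$ and

$$x_{11}/x_{21}=\tau:=t^{1-\beta}m_{12}/m_{22}=o(t).$$

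In both cells we now have $(x_{1j}/x_{2j})^{1-\beta}m_{1j}/m_{2j}=\tau$.

Choose $W_1+W_2=1$ so that $w_{12}=Lw_{11}$; then $W_1\to1$. Define the shares as the resulting total weights, and put $n_j=w_{1j}/\big(q_{1j}(1-m_{1j})\big)$. Condition (4) holds with $\lambda_1=1$ and $\lambda_2=\tau$.

Since $m_{1j}\to0$, we have $N_1\sim(1+L)w_{11}$. Also $s_1/x_{11}\to1+L$ and $s_1/x_{12}\to0$. Static slicing therefore multiplies the subscribers of NST 1 by a factor tending to $(1+L)^\beta$ in cell 1, and to zero in cell 2. So $N_1/N_1^{\rm st}\to(1+L)^{1-\beta}$, and $L$ is arbitrary. ∎

### D. Proof of Proposition 3

Evaluate $\sigma_j$ and $m_{kj}$ at the static allocation. Let all NSTs use $w_{kj}=s_k\nu_j$, with $\nu_j\propto n_j\sigma_j(1-m_{ij})$. NST $i$ satisfies its condition in (4). It is thus playing its unique best response, and obtains $N_i^{\rm st}$.

By Lemma 1(c), for each rival $k$ the derivative $\partial N_i/\partial w_{kj}$ is proportional, as a function of $j$, to $m_{kj}/(1-m_{ij})$. Let rivals $k$ and $l$ have different shares. Then $\rho_k/\rho_l\ne s_k/s_l$, so $m_{kj}/m_{lj}$ is strictly monotone in $\theta_j$ and is not constant in $j$. For one of these rivals the derivative thus differs between two cells. That rival can shift weight so that $N_i$ decreases to first order.

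Both $N_i$ and its derivatives in the rivals' weights extend continuously to the closed simplex of NST $i$. The maximizer there is unique. By Danskin's theorem [16], the maximum value has the same derivative as $N_i$ at that maximizer. A small shift therefore takes the maximum below $N_i^{\rm st}$. ∎

### E. Proof of Proposition 4

Every allocation has $Z\le S^{1-\beta}$, so $N^{\rm opt}\le\sum_jn_jz(\gamma_j^\beta S^{1-\beta})$. By Proposition 1, $N\ge\sum_jn_jz(\gamma_j^\beta\sum_is_i^\beta)$. The ratio (5) is nonincreasing in $\gamma$ by Lemma 1(a), so it bounds $N^{\rm opt}/N$.

For tightness, take two cells with normalized capacity $\gamma$ and populations $1$ and $\varepsilon$. The static allocation arises at an equilibrium by Proposition 2. The feasible profile with $w_{i1}=s_{\min}/2$ for all $i$ attains $Z=S^{1-\beta}$ in cell 1. Letting $\varepsilon\to0$ gives (5), and letting $\gamma\to0$ gives the unrestricted value. ∎

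### F. Proof of Proposition 5

*Part 1.* Number the NSTs so that rows 1 and 2 of $(a_{ij})$ are not proportional. For $\xi\in(0,1)$, let

$$h_j=a_{3j}\big(\xi^\beta/a_{2j}+(1-\xi)^\beta/a_{1j}\big).$$

If $h_j$ were constant in $j$ for two values of $\xi$, both $a_{3j}/a_{2j}$ and $a_{3j}/a_{1j}$ would be constant. Rows 1 and 2 would then be proportional. So we can fix $\xi$ such that $h_j$ is not constant.

Give each NST $k\ge3$ the share $\varepsilon$, and divide the remainder between NSTs 1 and 2 in the ratio $\xi:(1-\xi)$. Suppose that, along a sequence $\varepsilon\to0$, some equilibrium protects all the NSTs. Since every user subscribes, $N_i=N_i^{\rm st}$ for all $i$.

In each cell one of NSTs 1 and 2 has $x_{ij}\le1/2$. So (7), applied to these two NSTs, bounds their weights away from zero. Pass to a subsequence on which the weights converge. In the limit $\rho_{1j}+\rho_{2j}=1$, and (4) makes the weights of both NSTs proportional to $n_j\rho_{1j}\rho_{2j}$. Hence the limits are $\xi\nu_j$ and $(1-\xi)\nu_j$, where

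$$\nu_j\propto n_ja_{1j}a_{2j}/Z_j^2,\qquad Z_j=a_{1j}\xi^\beta+a_{2j}(1-\xi)^\beta.$$

Put $v_j=n_ja_{3j}/Z_j$. Then $N_3^{\rm st}/\varepsilon^\beta\to\sum_jv_j$. If NST 3 deviates to $\varepsilon\mathbf f$ for a fixed positive probability vector $\mathbf f$, its payoff divided by $\varepsilon^\beta$ tends to $\sum_jv_j(f_j/\nu_j)^\beta$.

The gradient of this function at $\mathbf f=\boldsymbol\nu$ is proportional to $v_j/\nu_j\propto h_j$, which is not constant. Some $\mathbf f$ therefore gives more than $\sum_jv_j$. For small $\varepsilon$ this is a profitable deviation, a contradiction.

*Part 2.* Absorb $a'_j$ as before, and take $\mathbf g_k$ from Lemma 3. Now (4) gives $f_{kj}\propto u_{kj}^{1/(1-\beta)}g_{kj}$, so $K^{-\alpha}\le(f_{kj}/g_{kj})^\beta\le K^\alpha$. Inequality (8) does not require separability. Combining it with Lemma 3,

$$\frac{N_i^{\rm st}}{a_is_i^\beta}\le K\sum_j\Phi_j(\mathbf s)\le K^{1+\alpha}\sum_j\Phi_jg_{ij}^\beta\le K^{1+2\alpha}\frac{N_i}{a_is_i^\beta}.\qquad∎$$

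### G. Proof of Proposition 6

*Bound 1.* Let NST $i$ deviate to $f'_{ij}=\frac1{S-1}\sum_{k\ne i}f_{kj}$. Then $w_{kj}\le(S-1)s_kf'_{ij}$ for each rival.

The function $q_i$ decreases in the rivals' weights and is unchanged when all weights are rescaled. So it is at least its value at the weights $(s_i/(S-1),\mathbf s_{-i})$. Its elasticity in $w_i$ is at most $\beta$, so this value is at least $(S-1)^{-\beta}q_i^{\rm st}$.

*Bound 2.* Put $\kappa=C_\beta-1$. Calculus gives $\kappa=\max_{t>0}(t^\beta-1)/t$, so $t^\beta\le1+\kappa t$. In a given cell let $t_i=s_i/x_i$. Lemma 1(a) and AM–GM give

$$\sigma^{\rm st}\le\sigma\Big(\theta+(1-\theta)\sum_i\rho_it_i^\beta\Big)\le\sigma+\kappa\sum_iq_i(1-\theta)t_i. \tag{9}$$

Define $e_i=(1-m_i)(t_i-1)/(1-s_i)$. Since $t_i\ge s_i$ and $(t_i-1)(s_i-x_i)\ge0$,

$$\frac{(1-\rho_i)(t_i-1)}{1-s_i}\ge-1,\qquad \frac{(1-x_i)(t_i-1)}{1-s_i}\ge t_i-1.$$

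Averaging these with weights $\theta$ and $1-\theta$ gives $1+e_i\ge(1-\theta)t_i$. By (9), $\sigma^{\rm st}\le C_\beta\sigma+\kappa\sum_iq_ie_i$. Finally, (4) gives

$$\sum_jn_jq_{ij}e_{ij}=\frac{\lambda_i}{1-s_i}\sum_j(s_iW_j-w_{ij})=0.$$

Summing over the cells proves the bound.

*Bound 3.* Formula (2) applies to every $\mathbf x\in(0,1]^S$. By Lemma 1(a), $\sigma$ is nondecreasing and $q_i/x_i^\beta=a_i\sigma/Z$ is nonincreasing in $\mathbf x$. Let $\mathbf x^{(i)}$ be the allocation after the copying deviation of NST $i$. For any allocation $\mathbf y$,

$$\sigma(\mathbf y)\le\sum_iq_i(\mathbf 1)\le\sum_is_i^{-\beta}q_i(\mathbf x^{(i)}). \tag{10}$$

No deviation is profitable, so summing over the cells gives $N^{\rm opt}\le\sum_is_i^{-\beta}N_i\le s_{\min}^{-\beta}N$.

For the examples, note that at any given weights we may prescribe a positive probability vector $\boldsymbol\rho$ and a ratio $\sigma\in(0,1]$ in each cell. They are realized by $a_k=\rho_k/x_k^\beta$ and a suitable $\gamma$. It then suffices to check (4).

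*Tightness of bound 1.* Take one cell for each rival $k$, with $n_k=1$ and $\sigma_k=1$. In cell $k$ prescribe $\rho_{ik}=\varepsilon$, prescribe $\rho_{lk}=\varepsilon^2$ for $l\ne i,k$, and give the remainder to NST $k$. Let each NST $l$ use weights proportional to $\rho_{lk}(1-\rho_{lk})$, so that (4) holds.

As $\varepsilon\to0$, we have $f_{ik}=1/(S-1)$, $f_{kk}\to1$, and $f_{lk}\sim\varepsilon$ for $l\ne i,k$. Hence

$$\frac{\rho_{ik}^{\rm st}}{\rho_{ik}}=\frac{f_{ik}^{-\beta}}{\sum_l\rho_{lk}f_{lk}^{-\beta}}\to(S-1)^\beta.$$

*Tightness of bound 2.* Let $\phi=(1-\beta)^{1/\beta}$ and $\varepsilon=1/M$, with $M$ a large integer. There are two cells. Each of $M$ small NSTs has weights $\big((1-\phi)\varepsilon^2,\phi\varepsilon^2\big)$, and NST 0 has weights $(\varepsilon,1-2\varepsilon)$.

Prescribe $\sigma_1=1$, $\rho_{01}=\eta$, $\sigma_2=\rho_{02}=\varepsilon$ and $n_2=\phi/\varepsilon$. In each cell the small NSTs divide the remaining subscribers equally. Let $m$ be the market power of a small NST in cell 2, which tends to zero. Condition (4) reads

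$$n_1(1-\eta)(1-\varepsilon+\varepsilon\eta)=(1-\phi)(1-\varepsilon)(1-m),$$

$$n_1\eta(1-\eta)=\phi\varepsilon^2(1-m_{02})/(1-2\varepsilon).$$

Dividing the second equation by the first determines a solution $\eta=O(\varepsilon^2)$ in $(0,1)$. Then $n_1\to1-\phi$, and so $N=n_1+\phi\to1$.

In cell 2 we have $Z^{\rm st}/Z\to\phi^{-\beta}$ and $\sigma_2\to0$, so $\sigma_2^{\rm st}/\sigma_2\to\phi^{-\beta}$. Thus $N^{\rm st}\to1-\phi+\phi^{1-\beta}=C_\beta$.

*Tightness of bound 3.* Take two cells with populations $1$ and $\varepsilon$, and with the same $\gamma$. In both, an NST with the smallest share has attractiveness $1$ and all the others have attractiveness $\varepsilon$. The static allocation with weights proportional to the populations satisfies (4).

Another feasible profile gives almost all of cell 1 to the attractive NST. Letting $\varepsilon\to0$ and then $\gamma\to0$, the ratio $N^{\rm opt}/N$ approaches $s_{\min}^{-\beta}$. ∎

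### H. Proof of Proposition 7

*Part 1.* In a cell with equilibrium allocation $\mathbf x$, let $y_k=\max(x_k,s_k)$. By Lemma 4, $\sigma^{\rm st}\le\sum_iq_i(\mathbf y)$.

If $x_i\ge s_i$, then $y_i=x_i$, so $q_i(\mathbf y)\le q_i(\mathbf x)$. If $x_i<s_i$, the copying deviation gives $\mathbf x^{(i)}\le\mathbf y$ with $x_i^{(i)}=y_i$, so $q_i(\mathbf y)\le q_i(\mathbf x^{(i)})$. Hence

$$\sigma^{\rm st}\le\sigma(\mathbf x)+\sum_iq_i(\mathbf x^{(i)}).$$

Summing over the cells and using the equilibrium property gives $N^{\rm st}\le2N$.

By Lemma 4, (10) holds with exponent $1$ in place of $\beta$, which gives the second bound. Tightness follows from Proposition 6 as $\beta\to1$, because $C_\beta\to2$.

*Part 2.* For $S=2$, the copying deviation reproduces the whole static allocation.

For $S\ge3$, take $i=3$ and two cells of unit capacity. Cell $k\in\{1,2\}$ contains:

- a mass $1$ of users who always choose NST $k$;
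- for each other NST, a mass $\varepsilon^2$ of users who always choose it;
- a mass $\varepsilon$ of users who choose NST $k$ if $r_k$ reaches their threshold, and NST 3 otherwise.

The thresholds are uniform on $(s_k,(1+\varepsilon)s_k)$. The demand of NST $k$ in cell $k$ is continuous and nondecreasing in $r_k$ alone, so (1) is always solvable. Under static slicing $r_k=s_k$, and $N_3^{\rm st}=2\varepsilon+2\varepsilon^2$.

Let each NST $k\in\{1,2\}$ put the weight $(1-\varepsilon)s_k$ on cell $k$. For small $\varepsilon$, whatever the remaining NSTs do,

$$x_{kk}\ge\frac{(1-\varepsilon)s_k}{1-(1-\varepsilon)s_{3-k}}\ge(1+\varepsilon)^2s_k.$$

Then $r_k\ge(1+\varepsilon)s_k$, and all the threshold users choose NST $k$. NSTs 1 and 2 have their largest possible payoffs, and no other NST can change its own. This is an equilibrium with $N_3/N_3^{\rm st}=\varepsilon/(1+\varepsilon)$.

*Part 3.* Let $V_{ij}=\sum_{k\ne i}w_{kj}$, and consider the fixed deviation $w'_{ij}=\frac{s_i}{1-s_i}\mathbb EV_{ij}$. Fix a cell, write $\mathbf x^{(i)}$ now for the allocation after this deviation, and put $\xi_i=V_i/\mathbb EV_i$. Then

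$$\frac{x_i^{(i)}}{s_i}=\frac1{s_i+(1-s_i)\xi_i}\ge\min(1,1/\xi_i).$$

Define $\mathbf y$ as in Part 1. Let $I_i$ be the indicator of $x_i<s_i$, and let $u_i=I_iq_i(\mathbf y)$. By Lemma 4, $u_i\le q_i^{\rm st}$. We claim that

$$u_i\min(1,1/\xi_i)\le q_i(\mathbf x^{(i)})+I_iq_i(\mathbf x). \tag{11}$$

Only $I_i=1$ needs proof, and Lemma 4 covers the three possible cases.

- If $x_i^{(i)}\le x_i$, then $q_i(\mathbf x)\ge(x_i/s_i)u_i\ge(x_i^{(i)}/s_i)u_i$.
- If $x_i<x_i^{(i)}\le s_i$, then $\mathbf x^{(i)}\le\mathbf y$, so $q_i(\mathbf x^{(i)})\ge(x_i^{(i)}/s_i)u_i$.
- If $x_i^{(i)}>s_i$, then NST $i$ has more than in $\mathbf y$ and its rivals have less, so $q_i(\mathbf x^{(i)})\ge u_i$.

Since $\min(1,1/\xi)\ge1-\xi/4$ and $\mathbb E\xi_i=1$, the left side of (11) has expectation at least $\mathbb Eu_i-q_i^{\rm st}/4$. As in Part 1, $\sigma^{\rm st}\le\sum_i\big(u_i+(1-I_i)q_i(\mathbf x)\big)$. Together these give

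$$\tfrac34\sigma^{\rm st}\le\mathbb E\sigma(\mathbf x)+\sum_i\mathbb Eq_i(\mathbf x^{(i)}).$$

Summing over the cells yields $\frac34N^{\rm st}\le2\,\mathbb EN+\sum_iR_i$. ∎
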